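# Newton's Method Completes Low-Rank Matrices From a Random Start

Claude

*Autonomous unpublished manuscript*

***Abstract*—Every observed entry of a low-rank matrix gives a quadratic equation in its two factors, and Ashraphijuo, Wang and Zhang proposed solving these equations by Newton's method. Their convergence theorem, like later guarantees for Gauss–Newton completion, requires an accurate starting point. We prove that the iteration converges from a random start, with full steps and without regularization or sample splitting. Consider an incoherent, well-conditioned $n\times n$ matrix of any fixed rank with $n^{1+\delta}$ random observations, where $0<\delta<1$ and $1/\delta$ is not an integer. The relative error stays at $1\pm o(1)$ for $\lfloor1/\delta\rfloor+1$ steps, is $o(1)$ after the next step, and then converges quadratically. The remaining exponents are covered by omitting some equations during the first steps. We also enlarge the convergence region itself. With $\omega(n\log n)$ observations, it contains every point of entrywise relative error at most $n^{-o(1)}$, including points that depend on the observations.**

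***Index Terms*—Low-rank matrix completion, Newton's method, polynomial equations, convergence region, random initialization.**

## I. Introduction

Low-rank matrix completion is the task of recovering a matrix of small rank from a subset of its entries. It arises in collaborative filtering, imaging and system identification. The available methods include convex relaxation [2], alternating minimization [3], [4], gradient descent [5] and second-order methods [1], [6]–[8].

Ashraphijuo, Wang and Zhang [1] apply Newton's method to the polynomial equations given by the observations. Their main theorem gives convergence from a Euclidean ball of radius at most $\sigma_{\min}/(8r\sqrt D)$. Here $r$ is the rank, $D$ is the number of unknowns, and $\sigma_{\min}$ is the least singular value of a $D\times D$ submatrix of the Jacobian. For fixed rank and factor entries of order one, this radius is $O(n^{-1/2})$, while the vector of unknowns has norm of order $\sqrt n$.

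Later work relates the convergence region to the sampling probability $p$. Let $\mu$, $\kappa$ and $\sigma_r$ denote the incoherence, condition number and least nonzero singular value of the matrix. When $np\ge C\mu r\log n$, Zilber and Nadler [7] prove quadratic convergence of a constrained Gauss–Newton method within Frobenius distance $c\sigma_r\sqrt{p/\kappa}$. Cai, Lu and You [8] obtain a dimension-free neighborhood for a Riemannian Gauss–Newton method, for a single start that is independent of the samples. They reach it by a spectral procedure on separate samples. Hariri [9] attains the optimal $O(\mu rn\log n)$ samples by a spectral continuation algorithm.

Global convergence is better understood for first-order methods. The known results concern regularized objectives [10], symmetric matrices of rank one [11], or positive semidefinite matrices with a small start aligned with the true subspace [12]. We know of no published guarantee for Newton's iteration from a start that is uninformed about the singular subspaces.

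In this paper, we strengthen the theorem of [1] in two ways.

- Theorem 1 gives an entrywise convergence region that is valid for all starting points simultaneously and at every condition number. For bounded $\mu r$, its relative radius is $n^{-o(1)}$ when $np/\log n\to\infty$, and constant when $np\ge n^\delta$. For errors spread over the entries, this exceeds the radius in [7] by a factor $p^{-1/2}n^{-o(1)}$.
- Theorem 2, our main result, removes the need for an accurate start. One factor is Gaussian, the other is zero, and every step is a full Newton step on the same equations. We also determine the exact step at which the error drops.

Theorem 2 uses more samples than the spectral algorithms of [8], [9], and we do not optimize its polynomial dependence on $\mu$, $r$ and $\kappa$.

The proofs borrow several ideas. Alternating minimization is viewed as a power method in [3], [4]. Sampling errors are bounded through the spectral norm of the mask in [15]. Sign symmetry is used to analyze a random start in [13], and leaving out one row is a standard device [5]. Our main tool combines sign symmetry with the Gaussian rotation argument of Maurey and Pisier [14] to control every row of the Newton iterates.

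Section II describes the model and the algorithm. Section III establishes the convergence region, and Section IV treats the random start. Section V covers the remaining sampling rates, and Section VI concludes.

## II. Matrix Completion

### A. Background

Let $M=U\Sigma V^\top\in\mathbb R^{n_1\times n_2}$ be the compact singular value decomposition of a fixed matrix of rank $r$. Put $n=\max(n_1,n_2)\ge3$ and $\kappa=\sigma_1(M)/\sigma_r(M)$. Each position belongs to $\Omega$ independently with probability $p$, and $M_\Omega$ is $M$ with its unobserved entries set to zero. Define

$$d=np,\qquad H_{ij}=p^{-1}\mathbf 1_{(i,j)\in\Omega}-1,\qquad \widehat M=p^{-1}M_\Omega=M+H\circ M,$$

where $\circ$ is the entrywise product. Besides the spectral norm $\|\cdot\|$ and the Frobenius norm, we use the scaled row and entry norms

$$|F|=\sqrt n\,\max_i\|F(i,:)\|_2,\qquad \|F\|_\infty=n\max_{i,j}|F_{ij}|.$$

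For matrices with at most $n$ rows and columns,

$$\begin{gathered}\|F\|_{\mathcal F}\le|F|\le\sqrt n\|F\|_{\mathcal F},\qquad |F|\le\|F\|_\infty,\\ |FS|\le|F|\,\|S\|,\qquad \|FF'^\top\|_\infty\le|F|\,|F'|.\end{gathered}\tag{1}$$

The norm of a pair of matrices is the larger of their two norms. Incoherence is measured by $\nu=\max(|U|^2,|V|^2)\ge r$, which equals the usual $\mu r$ for square matrices.

We use three standard inequalities.

- *Matrix Bernstein* [16]. Let $Z_k$ be independent centered matrices of dimensions at most $n^2$, with $\|Z_k\|\le b$. Suppose that $\sum\mathbb EZ_kZ_k^\top$ and $\sum\mathbb EZ_k^\top Z_k$ have norm at most $w$. Then $\|\sum Z_k\|\le C(\sqrt{w\log n}+b\log n)$ with probability at least $1-n^{-10}$.
- *Hanson–Wright* [17]. For a standard Gaussian vector $x$ and a fixed matrix $S$, we have $|x^\top Sx-\operatorname{tr}S|\le C\|S\|_{\mathcal F}\log^2n$ with probability at least $1-2e^{-\log^2n}$.
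- *Least singular value* [18]. A $k\times r$ standard Gaussian matrix has $\sigma_r\ge\sqrt k-\sqrt r-x$ with probability at least $1-e^{-x^2/2}$.

### B. The Algorithm

*1) Newton's Update:* Let $z$ collect the unknown entries of $X\in\mathbb R^{n_1\times r}$ and $Y\in\mathbb R^{n_2\times r}$. Let $f(z)$ list the polynomials $(XY^\top-M)_{ij}$ for $(i,j)\in\Omega$. The iteration of [1] is

$$z_{t+1}=z_t-(\nabla f(z_t))^\dagger f(z_t).\tag{2}$$

We measure its error by

$$\varepsilon_t=\|X_tY_t^\top-M\|_\infty/\sigma_r(M).$$

*2) Choice of Unknowns:* Two versions appear in [1, Sec. II-B]. In the *free* version, all entries of $X$ and $Y$ are unknown, and we set $\chi=1$. In the *canonical* version, $X(\mathcal I,:)=I_r$ is fixed for a set $\mathcal I$ of $r$ rows with $U(\mathcal I,:)$ invertible. We then set $\chi=\max\{1,\sqrt{r/n}\,\|U(\mathcal I,:)^{-1}\|\}$.

*3) Random Start:* In the free version, take

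$$(X_0)_{ij}\ \text{i.i.d.}\ \mathcal N(0,v),\qquad Y_0=0.\tag{3}$$

The nominal variance is $v_0=\|M_\Omega\|_{\mathcal F}/(pn^{3/2})$. Only its rough order will matter.

## III. Convergence Analysis

We first express a Newton step through a linear operator, and then bound its inverse in the row norm.

For $F$ of full column rank, write $F^+=F(F^\top F)^{-1}$. In general, let $F^+=(F^\dagger)^\top$. Given $X,Y$ of full column rank, let $P,Q$ be the orthogonal projectors onto their column spaces, and define

$$\begin{gathered}\mathcal CZ=(ZY^+,\,Z^\top X^+),\qquad \mathcal J(x,y)=(I-P)xY^\top+Xy^\top,\\ \mathcal Ku=\mathcal C(H\circ\mathcal Ju).\end{gathered}$$

Then $\mathcal J\mathcal C$ is the orthogonal projector $\mathcal P_{\mathcal T}$ onto $\mathcal T=\{xY^\top+Xy^\top\}$, and $\mathcal C\mathcal P_{\mathcal T}=\mathcal C$.

*Lemma 1:* Let $(X',Y')=(X+\Delta X,Y+\Delta Y)$ be the next iterate. Put $\xi=XY^\top+\Delta XY^\top+X\Delta Y^\top$ and $M_\perp=(I-P)M(I-Q)$. Then

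$$(I+\mathcal K)\mathcal C\xi=\mathcal C\widehat M,\qquad (I+\mathcal K)\mathcal C(\xi-M)=\mathcal C(H\circ M_\perp).\tag{4}$$

These identities also hold when the operators are built from any other bases of the two column spaces. In the free version, moreover,

$$X'=\xi Y^++X(I-L-K),\qquad Y'=\xi^\top X^++YK^\top,\tag{5}$$

where $L=X^{+\top}\xi Y^+$ and

$$(X^\top X)K+K(Y^\top Y)=(I-L)\,Y^\top Y.\tag{6}$$

*Proof:* Adding $(XS,-YS^\top)$ to a step does not change $\xi$, and a suitable $S$ enforces the canonical constraint. Hence, in both versions, $\xi$ minimizes $\|(\xi-M)_\Omega\|_{\mathcal F}$ over $\mathcal T$. This space depends only on the column spaces. The normal equation is $\mathcal C(\xi+H\circ\xi-\widehat M)=0$. Since $\xi=\mathcal J\mathcal C\xi$, this is the first identity in (4). Subtracting $(I+\mathcal K)\mathcal CM$ gives the second.

Set $K=-X^{+\top}\Delta X$. Multiplying $\xi$ by $Y^+$ and by $X^{+\top}$ gives $\Delta Y^\top Y^+=L-I+K$ and (5). In the free version the step has minimal norm, so it is orthogonal to every $(XS,-YS^\top)$. Thus

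$$X^\top\Delta X=\Delta Y^\top Y,\tag{7}$$

which is (6). ■

The operator acting on $K$ in (6) is positive definite, with least eigenvalue $\sigma_r(X)^2+\sigma_r(Y)^2$.

*Lemma 2:* Suppose that $\|\mathcal Ku\|_{\mathcal F}\le\lambda\|u\|_{\mathcal F}$ and $|\mathcal Ku|\le\alpha|u|$ for all $u$, where $0<\lambda\le1/2$ and $\alpha\ge2$. Then

$$|(I+\mathcal K)^{-1}u|\le4\alpha^{k_0}|u|,\qquad k_0=\frac{\log n}{2\log(\alpha/\lambda)}.$$

*Proof:* By (1), $|\mathcal K^ku|\le\min(\alpha^k,\sqrt n\lambda^k)|u|$. The two bounds agree at $k=k_0$. Sum the Neumann series separately over $k\le k_0$ and $k>k_0$. ■

These two lemmas yield the convergence region.

*Theorem 1:* There are absolute constants $C_0,c_0>0$ with the following property. Suppose that $\lambda=C_0\sqrt{\nu\log n/d}\le1/2$, and set

$$\gamma=\frac{\log(9\nu^2)}{2\log(9\nu^2/\lambda)},\qquad \rho=\frac{c_0}{\nu^3\chi^2n^\gamma}.$$

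With probability at least $1-n^{-3}$, in either version and simultaneously for all starts with $\varepsilon_0\le\rho$,

$$\varepsilon_{t+1}\le\frac{\varepsilon_t^2}{2\rho}\qquad(t\ge0),$$

and $(X_t,Y_t)$ converges to a factorization of $M$.

*Proof:* By the Chernoff bound, every row and column has at most $2d$ observations. Hence

$$\sum_j|H_{ij}|\le3n,\qquad \sum_jH_{ij}^2\le3n^2/d,\tag{8}$$

and likewise for columns. In particular, $|(H\circ Z)F|\le3\|Z\|_\infty|F|$.

Let $\mathcal T_*$ and $\mathcal K_*$ be built from $(U,V)$. As in [2], apply matrix Bernstein to $\sum H_{ij}\,e^{ij}\otimes e^{ij}$, where $e^{ij}=\mathcal P_{\mathcal T_*}(e_ie_j^\top)$. Since $\|e^{ij}\|_{\mathcal F}^2\le2\nu/n$, we may take $b=w=2\nu/d$. This gives

$$\|\mathcal P_{\mathcal T_*}(H\circ Z)\|_{\mathcal F}\le\tfrac\lambda2\|Z\|_{\mathcal F}\qquad(Z\in\mathcal T_*).$$

For large $C_0$, both events hold together with probability at least $1-n^{-3}$. The rest of the proof is deterministic, and $C$ denotes absolute constants.

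At $(U,V)$ we have

$$\|\mathcal Ju\|_{\mathcal F}\le2\|u\|_{\mathcal F},\quad \|\mathcal Ju\|_\infty\le3\nu|u|,\quad |\mathcal C(H\circ Z)|\le3\sqrt\nu\|Z\|_\infty.$$

Lemma 2 with $\alpha=9\nu^2$ therefore bounds $(I+\mathcal K_*)^{-1}$ by $4n^\gamma$ in the row norm.

Consider an iterate with $Z=XY^\top=M+E$ and $\|E\|_\infty=\varepsilon\sigma$, where $\sigma=\sigma_r(M)$ and $\varepsilon\le\rho$. Then $\sigma_r(Z)\ge\sigma/2$. The matrices

$$\hat X=ZV\Sigma^{-1}=U+EV\Sigma^{-1},\qquad \hat Y=Z^\top U\Sigma^{-1}=V+E^\top U\Sigma^{-1}$$

are bases of the column spaces of $X$ and $Y$. We have $|\hat X-U|\le\varepsilon$, $\|\hat X^+-U\|\le C\varepsilon$ and $|\hat X^+-U|\le C\sqrt\nu\varepsilon$, and similarly for $\hat Y$. Also $|P|,|Q|\le C\sqrt\nu$.

Build the operators from $(\hat X,\hat Y)$. Compared with $(U,V)$, the matrix $\mathcal Ju$ changes by at most $C\nu\varepsilon|u|$ in $\|\cdot\|_\infty$. For any $Z'$, the pair $\mathcal C(H\circ Z')$ changes by at most $C\sqrt\nu\varepsilon\|Z'\|_\infty$ in the row norm. Hence $|(\mathcal K-\mathcal K_*)u|\le C\nu^{3/2}\varepsilon|u|$. For small $c_0$, it follows that $(I+\mathcal K)^{-1}$ is bounded by $8n^\gamma$ in the row norm.

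Since $(I-P)\hat X=0$ and $(I-Q)\hat Y=0$,

$$M_\perp=[(I-P)EV]\,\Sigma^{-1}\,[(I-Q)E^\top U]^\top,$$

so $\|M_\perp\|_\infty\le C\nu\varepsilon^2\sigma$. Now (4) and the identity $\xi-M=\mathcal J\mathcal C(\xi-M)-M_\perp$ give

$$\|\xi-M\|_\infty\le C\nu^{5/2}n^\gamma\varepsilon^2\sigma\le\varepsilon\sigma.\tag{9}$$

It remains to bound $X'Y'^\top-\xi=\Delta X\Delta Y^\top$. Put $D_1=\Delta XY^\top$ and $D_2=X\Delta Y^\top$, so that $\|D_1+D_2\|_\infty\le2\varepsilon\sigma$. We claim that

$$\|D_1\|,\ \|D_2\|\le C\chi\varepsilon\sigma.$$

In the free version, this follows from $\langle D_1,D_2\rangle=\|X^\top\Delta X\|_{\mathcal F}^2\ge0$, which holds by (7). In the canonical version, $\Delta Y^\top=(D_1+D_2)(\mathcal I,:)$ has norm at most $2\varepsilon\sigma\sqrt{r/n}$. Moreover, $X=\hat X\hat X(\mathcal I,:)^{-1}$ has norm at most $C\|U(\mathcal I,:)^{-1}\|$, because $\varepsilon\chi\le1/2$. This proves the claim.

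As $D_2=PD_2$, we get $|D_1|\le|D_1+D_2|+|P|\|D_2\|\le C\sqrt\nu\chi\varepsilon\sigma$. The same bound holds for $|D_2^\top|$. Therefore

$$\|\Delta X\Delta Y^\top\|_\infty=\|D_1Z^\dagger D_2\|_\infty\le C\nu\chi^2\varepsilon^2\sigma.$$

Together with (9), this proves the recursion for small $c_0$. Finally, $\|\Delta X\|=\|D_1Z^\dagger X\|\le C\chi\varepsilon\|X\|$, and similarly for $Y$. Since $\sum_t\varepsilon_t<\infty$, the factors converge. ■

*Corollary 1:* Let $\nu$ and $\chi$ be bounded. Then $\rho=n^{-o(1)}$ if $d/\log n\to\infty$, and $\rho$ is bounded below if $d\ge n^\delta$ for a fixed $\delta>0$. In the free version, no radius of $\nu$ or more is possible.

*Proof:* The first two statements follow from the formula for $\gamma$. For the last, factor the best rank-$(r-1)$ approximation of $M$ and append a zero column to each factor. Then $\varepsilon_0\le\nu$. The Jacobian vanishes in the variables of these columns, so they remain zero at every step. ■

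## IV. Convergence From a Random Start

We show that the Newton iterates follow a power iteration on $\widehat M$ until one factor is aligned with a singular subspace of $M$. A separate argument then shows that the next step enters the region of Theorem 1.

### A. Setting

Fix an integer $m\ge1$ and a number $\Lambda\ge2\nu\kappa\log n$. Throughout this section we assume

$$\Lambda^{C_m}n^{1/(m+1)}\le d\le\Lambda^{-C_m}n^{1/m},\qquad v_0/\Lambda\le v\le\Lambda v_0.\tag{10}$$

We write $a\lesssim b$ if $a\le\Lambda^Cb$ for an exponent $C$ depending only on $m$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The constant $C_m$ is chosen last, sufficiently large compared with all these exponents. Put

$$\eta=d^{-1/2},\quad \theta_t=\eta^{-t}/\sqrt n,\quad s_t=1+\theta_t,\quad \theta=\theta_m,\quad g=\theta_{m+1}=\theta/\eta.$$

By (10), each of $\theta$, $1/g$, $\eta$, $d/n$ and $1/n$ is at most $\Lambda^{-C_m/2}$. Thus any quantity that is $\lesssim$ one of them is small. Also $\eta\le\min(\theta,1/g)$, and $s_t\le2$ for $t\le m$.

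Iteration (2) commutes with dividing both factors by a number $\tau$ and $M$ by $\tau^2$. We first arrange that $\|M\|=1$, and then rescale with $\tau^2=nv$. The start becomes $(G,0)$, where $G$ has i.i.d. $\mathcal N(0,1/n)$ entries and is independent of $\Omega$. The roles of $M$ and $\widehat M$ are taken by

$$B=M/\tau^2=U\Sigma_BV^\top,\qquad A=B+W,\qquad\text{where }W=H\circ B.$$

For fixed $\Omega$, we say that a statement holds *robustly* if, with probability at least $1-e^{-c\log^2n}$, it holds at every point of the open Frobenius ball of radius $1/n$ around $G$. Here $c>0$ depends only on $m$.

Call an $n_1\times r$ matrix *left* and an $n_2\times r$ matrix *right*. When $F$ is left, $AF$ stands for $A^\top F$, and similarly for $B$ and $W$. Thus $A^tG$ is an alternating product. For right matrices $F',F''$ and a left matrix $F$, define

$$\Gamma_i(F',F'')=F'^\top H_iF'',\qquad \Gamma(F',F'')=\max_i\|\Gamma_i(F',F'')\|,$$

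$$\Phi(F,F',F'')=\big(H\circ(FF'^\top)\big)F'',$$

where $H_i=\operatorname{diag}H(i,:)$. When the sides are exchanged, we use $H^\top$ in place of $H$. Row $i$ of $\Phi$ is $F(i,:)\Gamma_i$, so (8) gives

$$\Gamma\le3|F'||F''|,\qquad |\Phi|\le|F|\,\Gamma,\qquad \|\Phi\|_{\mathcal F}\le\|F\|_{\mathcal F}\,\Gamma.\tag{11}$$

With $x_\perp=(I-P)x$, the operator of Section III is

$$\mathcal K(x,y)=\big(\Phi(x_\perp,Y,Y^+)+\Phi(X,y,Y^+),\ \ \Phi(Y,x_\perp,X^+)+\Phi(y,X,X^+)\big).\tag{12}$$

### B. Estimates for the Sampling Pattern

We call $U$, $V$ and $W^tG$, for $0\le t\le m+1$, the *basic* matrices.

*Lemma 3:* With probability at least $1-n^{-2}$, the set $\Omega$ satisfies (8) and the following statements.

(a) The singular values of $\Sigma_B$ are $\asymp1/\eta$, and $\|A\|_{\mathcal F}^2\asymp n$.

(b) For all $F,F',F''$,

$$\|\Phi(F,F',F'')\|_{\mathcal F}\lesssim\eta|F|\min\{\|F'\|_{\mathcal F}|F''|,\ |F'|\|F''\|_{\mathcal F}\},\tag{13}$$

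$$\|WF\|_{\mathcal F}\lesssim\|F\|_{\mathcal F},\qquad |WF|\lesssim\frac{|F|}\eta,\qquad |BF|+|WBF|\lesssim\frac{\|F\|_{\mathcal F}}\eta.\tag{14}$$

(c) Robustly, any basic matrices $F,F'$ on the same side satisfy $|F|\lesssim1$ and $\Gamma(F,F')\lesssim\eta$. Moreover, $U^\top W^tG$ (for even $t$) and $V^\top W^tG$ (for odd $t$) have norm $\lesssim n^{-1/2}$.

*Proof:* We have $M_{ij}^2\le\nu^2/n^2$. Bernstein's inequality shows that $p\|\widehat M\|_{\mathcal F}^2-\|M\|_{\mathcal F}^2=\sum H_{ij}M_{ij}^2$ has absolute value $\lesssim\eta$. Hence $\tau^2\asymp\eta$, which gives (a). The same inequality gives

$$\|H\|\lesssim n\eta,\qquad \Gamma(U,U)\lesssim\eta,\qquad \Gamma(V,V)\lesssim\eta.$$

Applying $H$ to the entrywise products of the columns of $F'$ and $F''$ yields

$$\sum_i\|\Gamma_i(F',F'')\|_{\mathcal F}^2\le\|H\|^2\sum_j\|F'(j,:)\|_2^2\,\|F''(j,:)\|_2^2.$$

This proves (13). For right $F$ we have $WF=\Phi(U\Sigma_B,V,F)$. Thus (11) and (13) give the first two bounds in (14), and also $|WV|\lesssim1$. The other side is symmetric, and the last bound in (14) follows.

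For (c), each entry of $W^tG$, and of its products with $U^\top$ or $V^\top$, is a centered Gaussian with standard deviation $\lesssim n^{-1/2}$. We treat $\Gamma$ for right matrices, the other case being symmetric. Each entry of $\Gamma_i(V,W^tG)$ is a centered Gaussian with standard deviation $\lesssim\|H_i\|_{\mathcal F}/n\lesssim\eta$, by (8). By Hanson–Wright, $\Gamma_i(W^sG,W^tG)$ differs by $\lesssim\eta$ from its mean over $G$, which is

$$n^{-1}\operatorname{tr}\!\big(H_i(W^\top W)^k\big)\,I_r,\qquad k=(s+t)/2.$$

To bound this mean, we may replace $W$ by $H\circ M/\eta$, since the two differ by a scalar factor $\asymp1$. Let $W'$ be $W$ with row $i$ set to zero. By telescoping, $(W^\top W)^k-(W'^\top W')^k$ is a sum of $k$ matrices of rank at most one and norm $\lesssim1$. It therefore contributes $\lesssim\|H_i\|/n\le\eta^2$. The matrix $W'$ is independent of $H_i$, and $\|W'\|\le\|W\|$. Bernstein's inequality, conditional on $W'$, bounds the remaining term by $\lesssim\eta$.

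Union bounds over $i,s,t$ prove (c) at $G$. Within the ball, $W^tG$ moves by $\lesssim1/n$ in Frobenius norm, and hence by $\lesssim n^{-1/2}\le\eta$ in the row norm. By (11), the bounds persist there. ■

From now on, we fix such an $\Omega$.

### C. Functions of the Starting Point

The iterates are odd functions of $G$, because $f(-z)=f(z)$ and $\nabla f(-z)=-\nabla f(z)$. The next lemma, a local form of the argument in [14], turns derivative bounds for odd functions into bounds on their values.

*Lemma 4:* Let $\varphi$ be an odd, real, measurable function of $G$. Suppose that, robustly, $\varphi$ is $C^1$ with $\|\nabla\varphi\|_{\mathcal F}\le b$. Then $|\varphi|\lesssim b/\sqrt n$ robustly.

*Proof:* Let $\mathcal G$ be the largest open set on which the hypothesis holds. For an independent copy $G'$ of $G$, put $G_\omega=G\cos\omega+G'\sin\omega$, $0\le\omega\le\pi$. Each $G_\omega$ has the law of $G$, and the path has speed at most $n$ except with probability $e^{-cn}$. A union bound over $4n^2$ equally spaced values of $\omega$ shows that the whole path lies in $\mathcal G$, except with probability $e^{-c\log^2n}$. In that case,

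$$-2\varphi(G)=\int_0^\pi\mathbf 1_{\mathcal G}(G_\omega)\,\langle\nabla\varphi(G_\omega),\dot G_\omega\rangle\,d\omega.$$

For each $\omega$, the matrix $\dot G_\omega$ is independent of $G_\omega$ and has the law of $G$. By Jensen's inequality, the integral is sub-Gaussian with variance proxy $\pi^2b^2/n$. Its absolute value is thus at most $\pi b\log n/\sqrt n$, except with probability $2e^{-(\log n)^2/2}$. On the ball, $\varphi$ changes by at most $b/n$. ■

Derivatives of the iterates have one part that is bounded in Frobenius norm, and another that grows with $t$ but is spread over the rows. Accordingly, for $0\le t\le m+1$ we define

$$\|F\|_t=\inf\{\|F'\|_{\mathcal F}+\eta^t|F''|:\ F=F'+F''\}.$$

By (1) and (14),

$$\|F\|_{\mathcal F}\le\eta^{-t}\|F\|_t,\qquad \max_i\|F(i,:)\|_2\le s_t\|F\|_t,\qquad \|AF\|_{t+1}\lesssim\|F\|_t.\tag{15}$$

For the last bound, split $AF$ as $WF'+(BF'+AF'')$. Note also that a linear map with norm $\lesssim b$ for both $\|\cdot\|_{\mathcal F}$ and $|\cdot|$ has norm $\lesssim b$ for $\|\cdot\|_t$.

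Let $\partial$ denote the derivative with respect to $G$ in an arbitrary direction of unit Frobenius norm. We use the following notation for functions of $G$.

- For a left or right matrix, $F=O_t(a)$ means that, robustly, $F$ is smooth, $|F|\lesssim a$ and $\|\partial F\|_t\lesssim a$.
- For an $r\times r$ matrix, $S=O_t(a)$ means that, robustly, $S$ is smooth, $\|S\|\lesssim a$ and $\|\partial S\|\lesssim a\eta^{-t}$.
- $F\in\mathcal S_t(a)$ means that $F$ is a sum of boundedly many terms $F'S$, with $F'$ basic and $S=O_t(a)$, plus a remainder $O_t(\eta a)$.

These classes grow with $t$. Basic matrices are $O_0(1)$, so members of $\mathcal S_t(a)$ are $O_t(a)$.

*Lemma 5:* The following rules hold.

(a) The sizes in $O_t(\cdot)$ multiply under the products $FS$, $SS'$, $F^\top F'$ and $\Phi(F,F',F'')$. Suppose that $F,\tilde F=O_t(1)$ robustly have $\sigma_r\gtrsim1$, and that $F-\tilde F=O_t(a)$. Then $(F^\top F)^{-1}=O_t(1)$ and $F^+-\tilde F^+=O_t(a)$.

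(b) If $F=O_t(a)$ is odd and $t\le m$, then $AF=O_{t+1}(as_{t+1})$.

(c) If $F=O_t(a)$, $F'\in\mathcal S_t(a')$ and $F''\in\mathcal S_t(a'')$, then $\Gamma(F',F'')\lesssim\eta a'a''$ robustly, and $\Phi(F,F',F'')=O_t(\eta aa'a'')$.

(d) Suppose that $|X|,|Y|\lesssim1$, that $\sigma_r(X),\sigma_r(Y)\gtrsim1$, and that $\Gamma(X,X),\Gamma(Y,Y)\lesssim\eta$. Then $(I+\mathcal K)^{-1}$ has norm $\lesssim1$ for both $\|\cdot\|_{\mathcal F}$ and $|\cdot|$. If these assumptions hold robustly and $X,Y=O_t(1)$, then $(I+\mathcal K)^{-1}$ maps $O_t(a)$ into $O_t(a)$.

*Proof:* (a) Use the product rule, the first bound in (15), and $\|F\,\partial S\|_t\le\eta^t|F|\|\partial S\|$. By (11) and (13), $\Phi$ is bounded in each argument, for both norms, by $\lesssim$ the product of the row norms of the other two arguments. For the last statement, use $\partial(S^{-1})=-S^{-1}(\partial S)S^{-1}$ and

$$F^+-\tilde F^+=\big[F-\tilde F+\tilde F^+(\tilde F^\top\tilde F-F^\top F)\big](F^\top F)^{-1}.$$

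(b) By (15), $\|\partial(AF)\|_{t+1}\lesssim a$, and every entry of $AF$ has gradient of norm $\lesssim as_{t+1}$. Lemma 4 and a union bound over the entries give $|AF|\lesssim as_{t+1}$.

(c) The remainders are handled by (11) and (a). Since $\Phi(F,F'S,F''S')=\Phi(FS^\top,F',F'')S'$, we may assume that $F'$ and $F''$ are basic. Lemma 3(c) and (11) then give the factor $\eta$ in the value and in the term containing $\partial F$. For the terms containing $\partial F'$ or $\partial F''$, apply (13), noting that basic matrices have derivatives of Frobenius norm $\lesssim1$.

(d) By (11)–(13), $\mathcal K$ has norm $\lesssim\eta$ for $\|\cdot\|_{\mathcal F}$ and $\lesssim1$ for $|\cdot|$. The first bound controls the inverse in Frobenius norm. For the row norm, apply Lemma 2 with $\alpha=\Lambda^C$ and $\lambda=\alpha\eta$, for which $k_0=\log n/\log d\le m+1$. Finally, if $u=(I+\mathcal K)^{-1}u'$, then $\partial u=(I+\mathcal K)^{-1}(\partial u'-(\partial\mathcal K)u)$. The estimates in (a), with $u$ held constant, give $\|(\partial\mathcal K)u\|_t\lesssim|u|$. ■

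### D. The First $m+1$ Steps

Define the power iteration

$$F_0=G,\qquad F_{t+1}=AF_t^+.$$

Each $F_t$ is odd in $G$. Let $N=\sqrt n\,U^\top G$, which is an $r\times r$ standard Gaussian matrix. Then $B^tG$ equals $U\Sigma_B^tN/\sqrt n$ for even $t\ge2$, and $V\Sigma_B^tN/\sqrt n$ for odd $t$.

*Lemma 6:* For $1\le t\le m+1$, robustly,

$$F_t=(W^tG+B^tG+R_tG)\,S_t,\tag{16}$$

where $|R_tG|\lesssim\eta\theta_t$, $S_t=O_t(1)$ and $\|S_t^{-1}\|\lesssim1$. Moreover, $F_t\in\mathcal S_t(s_t)$ for $0\le t\le m+1$, and $\sigma_r(F_t)\gtrsim1$ robustly for $0\le t\le m$.

*Proof:* Expand $(B+W)^t$, and let $R_t$ be the sum of the words that contain both letters. Each such word contains $BW$ or $WB$. By (14), this pair of letters maps $\|\cdot\|_{\mathcal F}$ to $|\cdot|$ with norm $\lesssim1/\eta$. Every other letter costs $\lesssim1/\eta$ in either norm. Hence $|R_tF|\lesssim\eta^{1-t}\|F\|_{\mathcal F}$. Gaussian tail bounds give $|R_tG|\lesssim\eta\theta_t$, and so $R_tG=O_t(\eta s_t)$. The coefficient $\Sigma_B^tN/\sqrt n$ has norm $\lesssim\theta_t$ and is $O_t(s_t)$. Therefore $A^tG\in\mathcal S_t(s_t)$.

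Next, let $\beta=\|A\|_{\mathcal F}^2/(4n)\asymp1$. The eigenvalues of $AA^\top$ below $\beta$ contribute at most a quarter of its trace. The $r$ largest contribute $\lesssim d$, which is also at most a quarter. All others are at most $\|W\|^2\lesssim1$. Hence the spectral projector $\Pi$ of $AA^\top$ on $[\beta,\infty)$ has rank $\gtrsim n$. The Gaussian singular value bound gives $\sigma_r(\Pi G)\gtrsim1$ robustly. Since

$$(A^tG)^\top(A^tG)=G^\top(AA^\top)^tG\succeq\beta^tG^\top\Pi G,$$

we get $\sigma_r(A^tG)\gtrsim1$.

Finally, $F_t=A^tGS_t$ with $S_0=I$ and $S_{t+1}=S_t(F_t^\top F_t)^{-1}$. The claims follow by induction from Lemma 5(a), since $s_t\le2$ for $t\le m$. ■

*Lemma 7:* For $1\le t\le m+1$, one of the factors $X_t,Y_t$ equals $F_t+O_t(\eta s_t)$, and the other equals $F_{t-1}+O_t(\eta s_t)$.

*Proof:* Since $Y_0=0$, the Jacobian vanishes in the variables of $X$. Thus $X_1=G$, and the normal equation for $Y_1$ is

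$$Y_1+\Phi(Y_1,G,G^+)=F_1.$$

The map $y\mapsto\Phi(y,G,G^+)$ has norm $\lesssim\eta$ in both norms, and it sends $F_1$ to $O_1(\eta)$ by Lemma 5(c). Differentiating the solution as in Lemma 5(d) gives $Y_1=F_1+O_1(\eta)$.

Suppose that the claim holds for some $t\le m$, and put $s=s_{t+1}$. The free Newton step is symmetric in the two factors, so we may assume

$$X=F_{t-1}+O_t(\eta),\qquad Y=F_t+O_t(\eta).$$

Then $X,Y,X^+,Y^+\in\mathcal S_t(1)$, and Lemma 5(d) applies. The differences $X^+-F_{t-1}^+$ and $Y^+-F_t^+$ are odd and $O_t(\eta)$. By Lemma 5(b),

$$\mathcal CA=(F_{t+1},F_t)+O_{t+1}(\eta s).$$

Both components of $(x,y)=\mathcal CA$ therefore lie in $\mathcal S_{t+1}(s)$, and so does $x_\perp=x-X(X^{+\top}x)$. By (12) and Lemma 5(c), $\mathcal K\mathcal CA=O_{t+1}(\eta s)$. Hence (4) gives

$$(\xi Y^+,\xi^\top X^+)=\mathcal CA-(I+\mathcal K)^{-1}\mathcal K\mathcal CA=(F_{t+1},F_t)+O_{t+1}(\eta s).$$

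Since $F_t^\top F_t^+=I$, it follows that $L=(\xi^\top X^+)^\top Y^+=I+O_{t+1}(\eta s)$. The operator in (6) has coefficients $O_t(1)$ and an inverse of norm $\lesssim1$, so $K=O_{t+1}(\eta s)$. Now (5) proves the claim for $t+1$. ■

### E. Entering the Convergence Region

At time $m+1$, the error in Lemma 7 is of order $\theta$. This is as large as the correlation of $F_m$ with the singular subspace, so the comparison with the power iteration cannot be continued. However, one factor is now larger than the other by a factor of order $g$, and the minimal-norm step leaves it almost unchanged. This leads to our main result.

*Theorem 2:* For every integer $m\ge1$ there is a constant $C_m$ with the following property. Let $\Lambda\ge2\nu\kappa\log n$ and

$$\Lambda^{C_m}n^{1/(m+1)}\le np\le\Lambda^{-C_m}n^{1/m}.$$

Run the free version of (2) from the random start (3), with $v_0/\Lambda\le v\le\Lambda v_0$. With probability at least $1-1/\Lambda$, the iterates converge to a factorization of $M$, and

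$$\|X_tY_t^\top\|_{\mathcal F}\le\frac{\|M\|_{\mathcal F}}\Lambda\quad(0\le t\le m+1),\qquad \varepsilon_{m+2+k}\le\Lambda^{-2^k}\quad(k\ge0).$$

*Proof:* By Lemmas 6 and 7, $\|X_tY_t^\top\|_{\mathcal F}\lesssim g\lesssim\theta\|B\|_{\mathcal F}$ for $t\le m+1$. This gives the first bound.

No further derivatives are needed, so we write $O(a)$ for a matrix with row norm $\lesssim a$. By symmetry, assume that $F_{m+1}$ is a left matrix. At time $m+1$ we then have $X=F_{m+1}+O(\theta)$ and $Y=F_m+O(\theta)$.

If $\sigma_r(N)\le x$, some column of $N$ is within $\sqrt r\,x$ of the span of the others. This has probability at most $r^{3/2}x$. Since $r\le\Lambda$, we have $\sigma_r(N)\ge1/(2\Lambda^3)$ except with probability $1/(2\Lambda)$. All singular values of

$$T=\Sigma_B^{m+1}NS_{m+1}/\sqrt n$$

are then $\asymp g$. By (16),

$$\hat X:=XT^{-1}=U+W^{m+1}GS_{m+1}T^{-1}+O(\eta),\qquad Y=W^mGS_m+O(\theta).$$

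In particular, $\hat X=U+O(1/g)$. Lemma 3(c) and (11) give

$$\Gamma(\hat X,\hat X),\ \Gamma(U,\hat X)\lesssim\eta,\qquad \Gamma(Y,Y),\ \Gamma(V,Y),\ \|V^\top Y\|\lesssim\theta.\tag{17}$$

Build $\mathcal C$ and $\mathcal K$ from the bases $(\hat X,Y)$. Lemma 5(d) applies to $(\hat X,F_m)$. By (11) and (12), replacing $F_m$ with $Y$ changes the operator by $\lesssim\theta$ in the row norm. Thus $(I+\mathcal K)^{-1}$ has norm $\lesssim1$ for $|\cdot|$.

Put $U_\perp=(I-P)U$ and $V_\perp=(I-Q)V$. Since $U_\perp=(I-P)(U-\hat X)$, we have $|U_\perp|\lesssim1/g$. Also $|V_\perp|\lesssim1$. By (17), $\Gamma(U_\perp,\hat X^+)\lesssim\eta$ and $\Gamma(V_\perp,Y^+)\lesssim\theta$. With $B_\perp=U_\perp\Sigma_BV_\perp^\top$, we obtain

$$\mathcal C(H\circ B_\perp)=\big(\Phi(U_\perp\Sigma_B,V_\perp,Y^+),\ \Phi(V_\perp\Sigma_B,U_\perp,\hat X^+)\big)=O(1),$$

because the two components are $O(\theta/(g\eta))$ and $O(\eta/\eta)$. The second identity in (4) now yields

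$$\xi Y^+=U\Sigma_BV^\top Y^++O(1),\qquad \xi^\top\hat X^+=V\Sigma_BU^\top\hat X^++O(1).\tag{18}$$

Here $\|\Sigma_BV^\top Y^+\|\lesssim\theta/\eta=g$, and $\sigma_r(X)\gtrsim g$. Hence $\|L\|\lesssim1$ and $(I-P)\xi Y^+=O(1)$. Equation (6) gives $\|K\|\lesssim g^{-2}$.

We substitute these bounds into (5), using $XL=P\xi Y^+$ and $X^+T^\top=\hat X^+$:

$$X'T^{-1}=\big[(I-P)\xi Y^++X-XK\big]T^{-1}=U+O(1/g),$$

$$Y'T^\top=\xi^\top\hat X^++YK^\top T^\top=V\Sigma_B+O\big(1/(g\eta)\big).$$

The second line uses (18) and $1/(g\eta)=1/\theta\ge1$. Multiplying the two lines gives $\|X'Y'^\top-B\|_\infty\lesssim1/(g\eta)$. Since $\sigma_r(B)\asymp1/\eta$, we conclude that

$$\varepsilon_{m+2}\lesssim1/g.$$

In Theorem 1, condition (10) gives $\lambda\le d^{-1/4}$. Hence $n^\gamma\le(9\nu^2)^{2(m+1)}$ and $\rho\gtrsim1$. For large $C_m$ we therefore have

$$\varepsilon_{m+2}\le\rho/\Lambda.\tag{19}$$

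Theorem 1 holds for all starting points simultaneously, so it applies to this iterate although the iterate depends on $\Omega$. It gives convergence and $\varepsilon_{m+2+k}\le2\rho(2\Lambda)^{-2^k}\le\Lambda^{-2^k}$. The total failure probability is at most $n^{-3}+n^{-2}+e^{-c\log^2n}+1/(2\Lambda)\le1/\Lambda$. ■

*Corollary 2:* Fix $\delta\in(0,1)$ with $1/\delta$ not an integer. Let $np=n^\delta$ and $\nu\kappa=n^{o(1)}$. With probability $1-o(1)$, Newton's method from (3) with $v=v_0$ recovers $M$. Its relative Frobenius error is $1\pm o(1)$ through step $\lfloor1/\delta\rfloor+1$, and $o(1)$ from the next step on.

*Proof:* Apply Theorem 2 with $m=\lfloor1/\delta\rfloor$ and $\Lambda=n^c$ for a small $c>0$. ■

## V. Extension to the Remaining Sampling Rates

Theorem 2 leaves out windows around the values $np=n^{1/k}$, $k=1,2,\dots$. For bounded $\nu\kappa$, each window spans only a polylogarithmic factor. These rates can be handled by using a subset of the equations at first.

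*Corollary 3:* For every $\delta>0$ there are $m$ and $c>0$ such that the following holds for large $n$. Let $np\ge n^\delta$ and $\nu\kappa\le n^c$. Retain each observation independently with probability $n^{2/(2m+1)}/(np)$. Take $m+2$ Newton steps on the retained equations from their random start (3), with the nominal variance, and use all equations afterwards. With probability at least $1-n^{-c}$, the iterates converge to a factorization of $M$, and the error decreases quadratically from step $m+2$ on.

*Proof:* Choose $m\ge1$ with $2/(2m+1)\le\delta$, and choose $c$ with $2cC_m\le1/((m+1)(2m+1))$. The retained positions form a Bernoulli sample that satisfies Theorem 2 with $\Lambda=n^{2c}$. Hence (19) holds with the radius for the lower sampling rate. The radius $\rho$ is nondecreasing in $d$, so Theorem 1 applies to the full set $\Omega$. ■

## VI. Conclusions

We have enlarged the convergence region of Newton's method for matrix completion to an entrywise neighborhood of nearly constant relative radius. We have also shown that the iteration reaches this region from a random start in a bounded number of steps, with $n^{1+\delta}$ observations for arbitrarily small $\delta>0$. Two questions remain open here. The first is whether the subsampling of Section V is needed inside the exceptional windows. The second is whether a random start succeeds with $n\operatorname{polylog}n$ observations.
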